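# How Far Can a Low-Rank Gaussian Process Mispredict? The Exact Constant for Mercer Truncation

Claude

*Autonomous unpublished manuscript*

## Abstract

Daskalakis, Dellaportas and Panos bound the Kullback–Leibler divergence between the predictive densities of a Gaussian process and of its rank-$r$ Mercer truncation. In expectation their bound is $\varepsilon(n+m)$, where $\varepsilon$ is the truncation error per observation and $n,m$ count training and test points. For all $n\ge r$ and $m$, we find the smallest factor that can replace $n+m$. For one test point and $n\gg r\gg1$ it is asymptotic to $\sqrt{r/2\pi}$. For $n\ge 2r$, the original bound has the right order exactly when $m\gtrsim n/\sqrt r$. The Gaussian kernel on the line is nearly extremal. The proof rests on a distribution-free representation of the training error of ridge regression by a single uniform order statistic.

## 1 Introduction

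Gaussian process (GP) regression is valued for its predictive distributions, whose exact computation takes cubic time in the number of observations. A standard remedy keeps only the first $r$ terms of the kernel's Mercer expansion.

Daskalakis, Dellaportas and Panos (2022), henceforth DDP, measured what this costs. Let $\varepsilon$ be the sum of the discarded eigenvalues divided by twice the noise variance. Their argument bounds the expected Kullback–Leibler (KL) divergence between the exact and approximate laws of $N$ responses by $\varepsilon N$. They pass to prediction by the chain rule. With $n$ training points and $m$ test points, this gives $\varepsilon(n+m)$.

That bound charges a single test point for the whole training set, so it deteriorates as data accumulate. Since the observations are exchangeable, one might expect the truth to be $O(\varepsilon m)$.

We show that this expectation is false, and we determine the exact answer. The best factor is

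$$C_r(n,m)=\max_{0\le q\le1}\Big\{(n+m)\Pr[\mathrm{Bin}(n+m-1,q)\ge r]-n\Pr[\mathrm{Bin}(n-1,q)\ge r]\Big\}.\tag{1}$$

For $n\ge2r$ it has order $m+\min\{n,m\sqrt r\}$. With $r=300$, $n=5000$ and one test point, it is below $8.2$, in place of $5001$. At $n=r$ it equals $n+m$, and there the bound of DDP cannot be improved at all.

The worst case is caused by one outlier whose retained features are small and whose discarded component is large. While the other inputs leave some direction of weight space undetermined, the low-rank model fits the outlier cheaply with a huge weight. The input that determines the last direction then incurs the entire error. Our upper bound shows that no kernel and no input distribution can concentrate the error on given sample sizes more sharply than this.

**Paper Roadmap.** Sec 2 reviews earlier work and Sec 3 fixes notation. Sec 4 states the representation theorem, the exact constant, and the results for the Gaussian kernel and for a fixed noise level. All proofs are in Appendix A.

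## 2 Related work

The closest result is the predictive bound in Sec 4.3 of DDP. Burt, Rasmussen and van der Wilk (2020) give upper and lower bounds for sparse variational GPs, and Xun (2026) gives sharp two-sided bounds for a fixed data set. Both control the divergence between entire posterior processes, which can far exceed the divergence at a few test points. Wild, Kanagawa and Sejdinovic (2021) connect that divergence to ridge regression objectives, and Prop 1 is a connection of the same kind. Ferrari-Trecate, Williams and Opper (1999) analyze Mercer truncation for large samples. Sollich (2002) finds peaks in approximate learning curves of misspecified GPs.

In random-design regression, Vaškevičius and Zhivotovskiy (2023) show that noise correlated with leverage can cost constrained least squares a square-root-of-dimension factor in excess risk. Our examples exploit a similar correlation, for a different loss. Our proof of Thm 7(a) uses leave-one-out and matrix concentration arguments, as their upper bounds do. Binomial tails like those in (1) are also extremal for random convex programs (Campi and Garatti 2008), whose solutions are determined by a few samples. A ridge solution depends on every sample, so we need a different argument.

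The proof of Thm 2 combines two known devices. One writes an inverse determinant as a complex Gaussian integral, as in the supersymmetry method (Efetov 1997). The other is the formula for an expected Gram determinant (van der Vaart 1965), familiar from volume sampling (Dereziński, Warmuth and Hsu 2022). To our knowledge, the resulting representation and the constant (1) are new.

## 3 Preliminaries

### 3.1 GP regression

Let $k(x,x')=\sum_{t\ge1}\lambda_te_t(x)e_t(x')$ be a Mercer kernel on a probability space $(\mathcal X,\mu)$, with $k(x,x)\le B$. The $\lambda_t$ are non-increasing and the $e_t$ are orthonormal in $L^2(\mu)$. The inputs $x_1,x_2,\ldots$ are independent draws from $\mu$, and the noise variance is $\sigma^2>0$. Under the exact model $P$, the first $\ell$ responses have law $\mathcal N(0,K_\ell+\sigma^2I)$, where $K_\ell=(k(x_i,x_j))_{i,j\le\ell}$.

### 3.2 Low-rank GP regression

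Given a feature map $\phi:\mathcal X\to\mathbb R^r$, the approximate model $Q$ replaces $K_\ell$ by $\Sigma_\ell=(\phi(x_i)^\top\phi(x_j))_{i,j\le\ell}$. Except in Sec 4.1, $\phi$ is the Mercer truncation, and we write

$$\phi=(\sqrt{\lambda_t}\,e_t)_{t\le r},\qquad g_t=\sqrt{\lambda_t}\,e_t\ \ (t>r),\qquad \Lambda=\sum_{t>r}\lambda_t,\qquad \varepsilon=\frac{\Lambda}{2\sigma^2}.$$

Let $\mathrm{KL}_\ell=\mathrm{KL}\big(\mathcal N(0,K_\ell+\sigma^2I)\,\|\,\mathcal N(0,\Sigma_\ell+\sigma^2I)\big)$. We train on the first $n$ points, test on the next $m$, and put $N=n+m$. The predictive divergence studied by DDP is

$$\Delta_{n,m}=\mathbb E_{\mathbf y_{\rm train}\sim P}\,\mathrm{KL}\big(P(\mathbf y_{\rm test}\mid\mathbf y_{\rm train})\,\|\,Q(\mathbf y_{\rm test}\mid\mathbf y_{\rm train})\big)=\mathrm{KL}_N-\mathrm{KL}_n .$$

It is a non-negative function of the inputs, and $\mathbb E\Delta_{n,m}$ denotes its average over them.

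## 4 Approximation guarantees

We begin with two general results. The first reduces the problem to the training error of ridge regression. For a function $g$, let

$$L_\ell(g)=\min_{w\in\mathbb R^r}\Big\{\sum_{i\le\ell}\big(g(x_i)-\phi(x_i)^\top w\big)^2+\sigma^2\|w\|^2\Big\},$$

and let $T_\ell=\sum_{t>r}L_\ell(g_t)$.

**Proposition 1** (Proof in Appendix A). *For all inputs,*

$$T_N-T_n-m\sigma^2\log(1+B/\sigma^2)\ \le\ 2\sigma^2\Delta_{n,m}\ \le\ T_N-T_n .$$

We therefore need to know how abruptly the expected training error can rise. Write $(\ell)_j=\ell!/(\ell-j)!$. For $\ell\ge r$, the $r$-th smallest of $\ell$ independent uniform variables on $[0,1]$ has density

$$\beta_\ell(q)=\frac{(\ell)_r}{(r-1)!}\,q^{r-1}(1-q)^{\ell-r},\qquad\text{and}\qquad\int_0^q\beta_\ell=\Pr[\mathrm{Bin}(\ell,q)\ge r].$$

**Theorem 2** (Proof in Appendix A). *Let $\phi:\mathcal X\to\mathbb R^r$ and $g:\mathcal X\to\mathbb R$ be any square-integrable functions, and let $\sigma>0$. There is a measurable function $\psi:[0,1]\to[0,\mathbb Eg^2]$ such that, simultaneously for all $\ell\ge r$,*

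$$\frac{\mathbb E L_{\ell+1}(g)}{\ell+1}=\int_0^1\psi(q)\,\beta_\ell(q)\,dq .$$

Thus, for every data distribution and every ridge, the average training error depends on the sample size only through the law of one order statistic.

### 4.1 Guarantees for random features

For modified Fourier features, DDP rely on the spectral approximation of Avron et al. (2017). Spectral approximations pass to predictions with no dependence on $n$. This is a classical type of estimate (Cleveland 1971), which we record for contrast.

**Proposition 3** (Proof in Appendix A). *Suppose $(1-\gamma)(K_N+\sigma^2I)\preceq\Sigma_N+\sigma^2I\preceq(1+\gamma)(K_N+\sigma^2I)$ with $0\le\gamma\le1/2$. Then $\Delta_{n,m}\le\frac32\gamma m$.*

### 4.2 Sharp guarantees for Mercer truncation

Mercer truncation controls only a trace, and it behaves differently.

**Theorem 4** (Proof in Appendix A). *For all $n\ge r\ge1$ and $m\ge1$, and for every $k$, $\mu$ and $\sigma$,*

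$$\mathbb E\Delta_{n,m}\le C_r(n,m)\,\varepsilon .$$

*For each such $r,n,m$, the inequality fails with any smaller constant, already for the linear kernel on a bounded subset of $\mathbb R^{r+1}$.*

The upper bound uses only that $k(x,x')-\phi(x)^\top\phi(x')=\sum_tg_t(x)g_t(x')$ with $\sum_t\mathbb Eg_t^2=\Lambda$. So it also covers Taylor features for the Gaussian kernel, and Nyström features whose landmarks are chosen independently of the inputs.

**Proposition 5** (Proof in Appendix A). *We have $C_r(r,m)=r+m$. For $n>r$, let $\alpha=\sqrt{rn/(n-r)}$. Then*

$$\tfrac18\big(m+\min\{n,m\alpha\}\big)\ \le\ C_r(n,m)\ \le\ m+\min\big\{n,\ m\alpha/\sqrt{2\pi}\big\}.$$

*Moreover, $C_r(n,1)=(1+o(1))\,\alpha/\sqrt{2\pi}$ as $r\to\infty$ and $n-r\to\infty$.*

Restricting to the most common kernel gains at most one unit of rank.

**Theorem 6** (Proof in Appendix A). *Let $k$ be a Gaussian kernel on $\mathbb R$, and let $r\ge2$. Consider the supremum of $\mathbb E\Delta_{n,m}/\varepsilon$ over $\sigma>0$ and compactly supported $\mu$ with $\Lambda>0$. It is at least $C_{r-1}(n,m)$ if $n>r$, and it equals $n+m$ if $n=r$.*

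### 4.3 Guarantees at a fixed noise level

The extremal examples above send the noise to zero. The same order of growth appears once the signal-to-noise ratio $s=B/\sigma^2$ is proportional to the rank.

**Theorem 7** (Proof in Appendix A).

*(a) For $n\ge2$, and for every $k$, $\mu$ and $\sigma$,*

$$\mathbb E\Delta_{n,m}\le m\varepsilon\,\min\big\{1+s,\ 3+6\sqrt{s\log(er)}\big\}.$$

*(b) There are absolute constants $c,r_0>0$ with the following property. For all $r\ge r_0$, $n\ge2r$, $m\ge1$ and $s\ge128r$, some instance with $B/\sigma^2=s$ has*

$$\mathbb E\Delta_{n,m}\ge c\,\varepsilon\,\big(m+\min\{n,m\sqrt r\}\big).$$

*If $m\ge n/\sqrt r$, that instance has $\Delta_{n,m}\ge c\,\varepsilon(n+m)$ with probability at least $c$.*

Taking $s=128r$ and $m\le n/\sqrt r$ shows that the power $\sqrt s$ in (a) is optimal. We do not know whether the factor $\sqrt{\log(er)}$ is needed.

### 4.4 Consequences for GP regression

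By Markov's inequality, with probability at least $1-\delta$ over the inputs and training responses, the two predictive densities have divergence at most $C_r(n,m)\varepsilon/\delta$. As in Prop 4 of DDP, the predictive means are then within Mahalanobis distance $\sqrt{2C_r(n,m)\varepsilon/\delta}$.

For $n\ge2r$, an expected divergence of at most $\gamma$ is guaranteed as soon as

$$m\big(1+\sqrt{r/\pi}\big)\Lambda\le2\sigma^2\gamma .$$

This condition does not involve $n$. For a fixed Gaussian kernel and Gaussian inputs in $\mathbb R^D$, where $\Lambda$ decays exponentially in $r^{1/D}$, it holds with $r=O\big(\log^D(2+m/(\gamma\sigma^2))\big)$. The chain-rule bound requires $n+m$ in place of $m$.

The hard instances depend on $n$, and this is unavoidable. For any one instance, $\sum_{n<N}\mathbb E\Delta_{n,1}\le\varepsilon N$, so a large factor can occur at only a small fraction of sample sizes.

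## References

- Avron, H.; Kapralov, M.; Musco, C.; Musco, C.; Velingker, A.; Zandieh, A. 2017. Random Fourier features for kernel ridge regression. *ICML*.
- Burt, D.; Rasmussen, C.; van der Wilk, M. 2020. Convergence of sparse variational inference in Gaussian processes regression. *JMLR* 21.
- Campi, M.; Garatti, S. 2008. The exact feasibility of randomized solutions of uncertain convex programs. *SIAM J. Optim.* 19.
- Cleveland, W. 1971. Projection with the wrong inner product and its application to regression with correlated errors and linear filtering of time series. *Ann. Math. Statist.* 42.
- Daskalakis, C.; Dellaportas, P.; Panos, A. 2022. How good are low-rank approximations in Gaussian process regression? *AAAI*. arXiv:2004.01584.
- Dereziński, M.; Warmuth, M.; Hsu, D. 2022. Unbiased estimators for random design regression. *JMLR* 23.
- Efetov, K. 1997. *Supersymmetry in Disorder and Chaos*. Cambridge University Press.
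- Ferrari-Trecate, G.; Williams, C.; Opper, M. 1999. Finite-dimensional approximation of Gaussian processes. *NIPS* 11.
- Jogdeo, K.; Samuels, S. 1968. Monotone convergence of binomial probabilities and a generalization of Ramanujan's equation. *Ann. Math. Statist.* 39.
- MacWilliams, F.; Sloane, N. 1977. *The Theory of Error-Correcting Codes*. North-Holland.
- Sollich, P. 2002. Gaussian process regression with mismatched models. *NIPS* 14.
- Tropp, J. 2012. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.
- van der Vaart, H. R. 1965. A note on Wilks' internal scatter. *Ann. Math. Statist.* 36.
- Vaškevičius, T.; Zhivotovskiy, N. 2023. Suboptimality of constrained least squares and improvements via non-linear predictors. *Bernoulli* 29.
- Wild, V.; Kanagawa, M.; Sejdinovic, D. 2021. Connections and equivalences between the Nyström method and sparse variational Gaussian processes. arXiv:2106.01121.
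- Xun, H. 2026. Spectral and directional approximation in sparse variational Gaussian processes. arXiv:2612.24419.
- Zhdanov, F.; Kalnishkan, Y. 2013. An identity for kernel ridge regression. *Theoret. Comput. Sci.* 473.

## A Omitted proofs

For an integer $b\ge0$, put

$$\Gamma_b(q)=N\Pr[\mathrm{Bin}(N-1,q)\ge b]-n\Pr[\mathrm{Bin}(n-1,q)\ge b],$$

so that $C_r(n,m)=\max_q\Gamma_r(q)$. Telescoping, and using $\ell q\Pr[\mathrm{Bin}(\ell-1,q)=b-1]=b\Pr[\mathrm{Bin}(\ell,q)=b]$, we get

$$\Gamma_b(q)=\sum_{\ell=n}^{N-1}\Big(\Pr[\mathrm{Bin}(\ell,q)\ge b]+b\Pr[\mathrm{Bin}(\ell,q)=b]\Big)\ \ge0.\tag{2}$$

### Proof of Proposition 1

Let $\mathbf g=(g(x_i))_{i\le\ell}$. Solving the ridge problem gives $L_\ell(g)=\sigma^2\mathbf g^\top(\Sigma_\ell+\sigma^2I)^{-1}\mathbf g$. Since $K_\ell-\Sigma_\ell=\sum_{t>r}\mathbf g_t\mathbf g_t^\top$, the formula for the divergence between Gaussians becomes

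$$2\,\mathrm{KL}_\ell=\frac{T_\ell}{\sigma^2}-U_\ell,\qquad U_\ell=\log\frac{\det(K_\ell+\sigma^2I)}{\det(\Sigma_\ell+\sigma^2I)}.\tag{3}$$

Let $v_P$ and $v_Q$ be the variances of $y_\ell$ given the earlier responses in the two models. Then $U_\ell-U_{\ell-1}=\log(v_P/v_Q)$, and

$$v_P=\min_{a:\,a_\ell=1}a^\top(K_\ell+\sigma^2I)a,\qquad v_Q=\min_{a:\,a_\ell=1}a^\top(\Sigma_\ell+\sigma^2I)a.\tag{4}$$

Hence $\sigma^2\le v_Q\le v_P\le\sigma^2+B$. It follows that $0\le U_N-U_n\le m\log(1+B/\sigma^2)$, and (3) gives the claim. $\square$

### Proof of Theorem 2

**Step 1: a ratio of determinants.** Let $u_i=(\phi(x_i),g(x_i))\in\mathbb R^{r+1}$ and $G_\ell=\sum_{i\le\ell}u_iu_i^\top$. Write $G[S]$ for the principal minor of $G$ on the index set $S$, with $G[\emptyset]=1$. For $J\subseteq[r]$, let $J^+=J\cup\{r+1\}$.

Put $\tilde A_\ell=G_\ell+\mathrm{diag}(\sigma^2I_r,0)$, and let $A_\ell$ be its leading $r\times r$ block. The minimum $L_\ell(g)$ is the Schur complement of $A_\ell$, so $L_\ell(g)=\det\tilde A_\ell/\det A_\ell$. Expanding in principal minors gives

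$$\det A_\ell=\sum_{J\subseteq[r]}\sigma^{2(r-|J|)}G_\ell[J],\qquad \det\tilde A_\ell=\sum_{J\subseteq[r]}\sigma^{2(r-|J|)}G_\ell[J^+].\tag{5}$$

For $z\in\mathbb C^r$, let $\omega_i(z)=\exp(-|\phi(x_i)^\top z|^2)\in(0,1]$. The complex Gaussian integral gives

$$\frac1{\det A_\ell}=\pi^{-r}\int_{\mathbb C^r}e^{-\sigma^2\|z\|^2}\prod_{i\le\ell}\omega_i(z)\,dz.\tag{6}$$

**Step 2: averaging over the inputs.** Let $Y(z)=\mathbb E\,\omega_1(z)\in(0,1]$ and $M_z=\mathbb E[\omega_1(z)u_1u_1^\top]$. For $|S|=j\le\ell$,

$$\mathbb E\Big[G_\ell[S]\prod_{i\le\ell}\omega_i(z)\Big]=(\ell)_j\,Y(z)^{\ell-j}\,M_z[S].\tag{7}$$

Indeed, Cauchy–Binet writes $G_\ell[S]$ as a sum of $\binom\ell j$ squared determinants, each involving $j$ of the samples. The other samples contribute $Y(z)^{\ell-j}$. Expanding a squared determinant over pairs of permutations shows that its expectation, weighted by its own $j$ factors $\omega_i(z)$, is $j!\,M_z[S]$.

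Define non-negative measures on $\mathbb C^r$, which do not depend on $\ell$:

$$\nu_J(dz)=\pi^{-r}\sigma^{2(r-|J|)}e^{-\sigma^2\|z\|^2}M_z[J]\,dz,\qquad \tilde\nu_J(dz)=\pi^{-r}\sigma^{2(r-|J|)}e^{-\sigma^2\|z\|^2}M_z[J^+]\,dz .$$

The matrix $M_z$ is positive semidefinite, and its last diagonal entry is at most $\mathbb Eg^2$. Fischer's inequality gives $M_z[J^+]\le\mathbb Eg^2\cdot M_z[J]$, so $\tilde\nu_J\le\mathbb Eg^2\cdot\nu_J$.

Now apply (5)–(7) to the trivial ratio $\det A_\ell/\det A_\ell$ and to $\det\tilde A_{\ell+1}/\det A_{\ell+1}$. All integrands are non-negative, and $(\ell+1)_{j+1}=(\ell+1)(\ell)_j$. For $\ell\ge r$ we obtain

$$1=\sum_J\int(\ell)_{|J|}Y^{\ell-|J|}\,d\nu_J,\qquad \frac{\mathbb EL_{\ell+1}(g)}{\ell+1}=\sum_J\int(\ell)_{|J|}Y^{\ell-|J|}\,d\tilde\nu_J.\tag{8}$$

**Step 3: a moment problem.** For $y\in(0,1]$, let $\tau_{r,y}$ be the point mass at $y$. For $j<r$, let $\tau_{j,y}$ have density $(y-t)^{r-j-1}/(r-j-1)!$ on $[0,y]$. By Euler's beta integral,

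$$(\ell)_j\,y^{\ell-j}=(\ell)_r\int t^{\ell-r}\,\tau_{j,y}(dt)\qquad(0\le j\le r\le\ell).$$

Put $\rho=\sum_J\int\tau_{|J|,Y(z)}\,\nu_J(dz)$, and define $\tilde\rho$ in the same way from the $\tilde\nu_J$. These are measures on $[0,1]$ with $0\le\tilde\rho\le\mathbb Eg^2\cdot\rho$. Equation (8) now reads

$$1=(\ell)_r\int t^{\ell-r}\rho(dt),\qquad\frac{\mathbb EL_{\ell+1}(g)}{\ell+1}=(\ell)_r\int t^{\ell-r}\tilde\rho(dt).$$

The first identity holds for all $\ell\ge r$, so it gives every moment of $\rho$, including its total mass. The measure $(1-t)^{r-1}dt/(r-1)!$ has the same moments. A finite measure on $[0,1]$ is determined by its moments, so the two measures coincide. The second identity is then the claim, with $\psi(q)=\frac{d\tilde\rho}{d\rho}(1-q)$. $\square$

### Proof of Proposition 3

The hypothesis passes to principal submatrices. Fix $\ell\le N$, and let $a$ attain $v_Q$ in (4), so that $a^\top\mathbf y$ is the error of $Q$'s prediction of $y_\ell$. Then

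$$2(\mathrm{KL}_\ell-\mathrm{KL}_{\ell-1})=\frac{a^\top(K_\ell+\sigma^2I)a}{v_Q}-1+\log\frac{v_Q}{v_P}\le\frac{\gamma}{1-\gamma}+\log(1+\gamma)\le3\gamma .$$

Sum over $n<\ell\le N$. $\square$

### Proof of Theorem 4

**Upper bound.** Suppose $n>r$. By Thm 2,

$$\mathbb E[L_N(g)-L_n(g)]=\int_0^1\psi\,(N\beta_{N-1}-n\beta_{n-1}).$$

The ratio $\beta_{N-1}/\beta_{n-1}$ is proportional to $(1-q)^m$. So the bracket is positive on an interval with left endpoint $0$ and non-positive afterwards. As $0\le\psi\le\mathbb Eg^2$, the integral is at most $\mathbb Eg^2\cdot\max_q\Gamma_r(q)$. Sum over $g=g_t$, use $\mathbb Eg_t^2=\lambda_t$, and apply Prop 1.

If $n=r$, then $C_r(n,m)=\Gamma_r(1)=N$. The choice $w=0$ gives $\mathbb ET_N\le N\Lambda$, which suffices.

**Construction.** Take $k(x,x')=x^\top x'$ on $\mathbb R^{r+1}$. Fix $q,\eta\in(0,1]$ and $p>0$ with $p<(1-p)q/r$. With $\theta$ uniform on the unit sphere of $\mathbb R^r$, let

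$$x=\begin{cases}(0,0)&\text{with probability }(1-p)(1-q),\\ (\theta,0)&\text{with probability }(1-p)q\quad\text{(a regular point)},\\ (\eta\theta,1)&\text{with probability }p\quad\text{(an outlier)}.\end{cases}$$

We may take $B=2$. The matrix $\mathbb E\,xx^\top$ is diagonal. Its first $r$ entries equal $((1-p)q+p\eta^2)/r$, which exceeds its last entry $p$. So the Mercer truncation keeps the first $r$ coordinates, the only discarded feature is the last coordinate, and $\Lambda=p$.

Since $K_\ell-\Sigma_\ell$ has rank at most one, (3) and the matrix determinant lemma give

$$2\sigma^2\mathrm{KL}_\ell=H(T_\ell),\qquad H(t)=t-\sigma^2\log(1+t/\sigma^2).$$

The function $H$ is increasing and satisfies $0\le H(t)\le t$. A sample with no outlier has $T_\ell=0$. A sample with one outlier $(\eta\theta,1)$ and $b$ regular points $(\theta_i,0)$ has

$$T_\ell=\frac1{1+v_b},\qquad v_b=\eta^2\,\theta^\top\Big(\sigma^2I+\sum_{i\le b}\theta_i\theta_i^\top\Big)^{-1}\theta .$$

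Let $f(b)=\mathbb E\,H(1/(1+v_b))$ and $f(-1)=0$. Then $f$ is non-decreasing.

Let $\mathcal E$ be the event that exactly one of the $N$ inputs is an outlier. Given $\mathcal E$, the outlier is a training point with probability $n/N$. Therefore

$$2\sigma^2N\,\mathbb E[\Delta_{n,m}\mid\mathcal E]=N\,\mathbb Ef(\mathrm{Bin}(N-1,q))-n\,\mathbb Ef(\mathrm{Bin}(n-1,q))=\mathcal S,\tag{9}$$

where $\mathcal S=\sum_{b=0}^{N-1}(f(b)-f(b-1))\,\Gamma_b(q)$. Since $\Delta_{n,m}\ge0$ and $\Pr[\mathcal E]=Np(1-p)^{N-1}$,

$$\mathbb E\Delta_{n,m}\ge(1-p)^{N-1}\,\mathcal S\,\varepsilon.\tag{10}$$

**Passing to the limit.** If $b<r$, then $\theta$ almost surely lies outside the span of $\theta_1,\ldots,\theta_b$. So $v_b\to\infty$ and $f(b)\to0$ as $\sigma\to0$. If $b\ge r$, the $\theta_i$ almost surely span $\mathbb R^r$. So $f(b)\to1$ when we let $\sigma\to0$ and then $\eta\to0$.

Thus $\mathcal S\to\Gamma_r(q)$. Choose $q$ to maximize $\Gamma_r$, which forces $q>0$, and let $p\to0$ in (10). $\square$

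### Proof of Proposition 5

Clearly $\Gamma_r\le N$, with equality at $q=1$ when $n=r$. Now let $n>r$.

For $\ell>r$, the probability $\Pr[\mathrm{Bin}(\ell,q)=r]$ is largest at $q=r/\ell$. Stirling's formula (MacWilliams and Sloane 1977, Ch. 10, Lemma 7) gives

$$\sqrt{\frac{\ell}{8r(\ell-r)}}\le\Pr[\mathrm{Bin}(\ell,r/\ell)=r]\le\sqrt{\frac{\ell}{2\pi r(\ell-r)}},$$

and the upper estimate is asymptotically exact as $r,\ell-r\to\infty$. So each term of (2) with $b=r$ is at most $1+\alpha/\sqrt{2\pi}$. This proves the upper bound. Taking $q=r/n$ then proves the asymptotic formula for $m=1$.

For the lower bound, take $q=r/n$. Write $p_\ell=\Pr[\mathrm{Bin}(\ell,q)=r]$ and $h=n/\alpha$. For $i\ge1$,

$$\frac{p_{n+i}}{p_{n+i-1}}=\Big(1+\frac{ir}{(n+i)(n-r)}\Big)^{-1}\ge e^{-i/h^2}.$$

Hence $rp_{n+i}\ge rp_n/e\ge\alpha/(e\sqrt8)\ge\alpha/8$ for all integers $0\le i\le h$. An integer mean of a binomial is also its median (Jogdeo and Samuels 1968), so every tail probability in (2) is at least $1/2$. Altogether, $\Gamma_r(q)\ge m/2+\min\{m,h\}\,\alpha/8$. $\square$

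### Proof of Theorem 6

By scaling, take $k(x,x')=e^{-(x-x')^2/2}$. Its reproducing kernel Hilbert space $\mathcal H$ consists of real-analytic functions that vanish at infinity, and convergence in $\mathcal H$ implies uniform convergence.

For a probability measure $\nu$, let $\mathcal K_\nu=\int k(x,\cdot)\otimes k(x,\cdot)\,d\nu$, an operator of trace one on $\mathcal H$. The coordinates of $\phi$ are $\mathcal H$-orthonormal leading eigenvectors $\phi_1,\ldots,\phi_r$ of $\mathcal K_\mu$. Put $\kappa(x)=\sum_{t>r}g_t(x)^2=1-\|\phi(x)\|^2$.

Fix $p,q\in(0,1)$ and $\eta>0$ with $\eta^2<(1-p)(1-q)$. For $a>1$, let

$$\nu=(1-q)\delta_0+q\,\mathrm{Unif}[0,\eta],\qquad \nu_a=\mathrm{Unif}[a,2a],\qquad\mu=(1-p)\nu+p\nu_a .$$

We call the draws from $\nu_a$ outliers.

**The features as $a\to\infty$.** We have $\|\mathcal K_{\nu_a}\|^2\le\iint k^2\,d\nu_a\,d\nu_a\le\sqrt\pi/a$. The operator $\mathcal K_\nu$ is compact and has infinite rank, so $\lambda_r\ge(1-p)\lambda_r(\mathcal K_\nu)>0$ uniformly in $a$. For $t\le r$, it follows that

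$$\phi_t=\lambda_t^{-1}(1-p)\mathcal K_\nu\phi_t+o(1).$$

By compactness, along some sequence $a\to\infty$ the map $\phi$ converges uniformly to a map $\phi^\infty$ with $\mathcal H$-orthonormal coordinates. In particular, $\sup_{x\ge a}\|\phi(x)\|\to0$.

Testing $\mathcal K_\mu$ against the unit vector $k(0,\cdot)$ gives

$$\Lambda\le1-\lambda_1\le1-(1-p)e^{-\eta^2}\le p+\eta^2 .$$

The outliers contribute $p-o(1)$ to $\Lambda=\int\kappa\,d\mu$. Hence

$$(1-p)\int\kappa\,d\nu\le\eta^2+o(1).\tag{11}$$

By the choice of $\eta$, this forces $\phi^\infty(0)\ne0$. By analyticity, the preimage of any proper subspace of $\mathbb R^r$ under $\phi$ or $\phi^\infty$ has Lebesgue measure zero.

**The divergence as $\sigma\to0$.** Let $\Xi_\ell=(g_t(x_i))_{i\le\ell,\,t>r}$, and let $\Pi_\ell$ be the orthogonal projection onto the range of $\Sigma_\ell$. As $\sigma\to0$, $T_\ell$ tends to $R_\ell=\|(I-\Pi_\ell)\Xi_\ell\|_F^2$, which is non-decreasing in $\ell$. Let $\mathcal E$ again be the event of exactly one outlier among the $N$ inputs. By Prop 1 and bounded convergence,

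$$\lim_{\sigma\to0}2\sigma^2\mathbb E\Delta_{n,m}\ge\mathbb E[(R_N-R_n)\mathbf 1_{\mathcal E}].$$

Let $\Xi'_\ell$ be $\Xi_\ell$ with all rows other than those of outliers set to zero, and define $R'_\ell$ from it in the same way. Then $|R_\ell-R_\ell'|\le2\sqrt\ell\,\|\Xi_\ell-\Xi'_\ell\|_F$. By (11), $\mathbb E|R_\ell-R'_\ell|\le2N\eta+o(1)$ for $\ell\le N$.

On $\mathcal E$, we have $R'_\ell=0$ unless the outlier $x_*$ is among the first $\ell$ inputs. If it is, then

$$R'_\ell=\kappa(x_*)\min_w\Big\{(1-\phi(x_*)^\top w)^2+\sum_{i\le\ell,\ i\ne*}(\phi(x_i)^\top w)^2\Big\}.$$

There are two cases.

- The other $\ell-1$ inputs take fewer than $r$ distinct values. Then $\phi(x_*)$ almost surely lies outside the span of their features, and $R'_\ell=0$.
- They take at least $r$ distinct values. Then their images under $\phi^\infty$ almost surely span $\mathbb R^r$. Their law does not depend on $a$, and $\phi(x_*)\to0$, so $R'_\ell\to1$.

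The second case has probability $\Pr[\mathrm{Bin}(\ell-1,q)\ge r-1]$ if $\ell>r$, and probability $0$ if $\ell=r$. For $n>r$ we conclude that, along the chosen sequence,

$$\liminf_{a\to\infty}\ \lim_{\sigma\to0}\ 2\sigma^2\mathbb E\Delta_{n,m}\ge p(1-p)^{N-1}\Gamma_{r-1}(q)-4N\eta .$$

Divide by $\Lambda\le p+\eta^2$, let $\eta\to0$ and then $p\to0$, and take the supremum over $q$.

For $n=r$, the same argument gives $N\Pr[\mathrm{Bin}(N-1,q)\ge r-1]$ in place of $\Gamma_{r-1}(q)$. This tends to $N$ as $q\to1$, which matches Thm 4. $\square$

### Proof of Theorem 7

**Part (a).** By Prop 1 and telescoping, it suffices to bound $\mathbb E[L_{n+1}(g)-L_n(g)]$ by the stated minimum, for all $n\ge2$ and all $g$ with $\mathbb Eg^2=1$.

Let $w_\ell$ attain $L_\ell(g)$, and recall $A_\ell=\sigma^2I+\sum_{i\le\ell}\phi(x_i)\phi(x_i)^\top$. At $x=x_{n+1}$, put

$$d=g(x)-\phi(x)^\top w_n,\qquad d'=g(x)-\phi(x)^\top w_{n+1},\qquad v=\phi(x)^\top A_n^{-1}\phi(x)\le s.$$

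The Sherman–Morrison formula gives $d=(1+v)d'$ and $L_{n+1}-L_n=dd'$; see Zhdanov and Kalnishkan (2013). By exchangeability, $\mathbb Ed'^2\le\mathbb EL_{n+1}/(n+1)\le1$. This proves the bound $1+s$.

For the other bound, let $V=\mathbb E\,\phi\phi^\top$. By Cauchy–Schwarz and the triangle inequality,

$$\mathbb E\,dd'\le1+(\mathbb E\,w_n^\top Vw_n)^{1/2}.$$

Let $Z_\ell$ be the least number with $V\preceq Z_\ell A_\ell$. We have $w_n^\top A_nw_n\le\sum_{i\le n}g(x_i)^2$. Deleting $x_i$ from the sample can only increase $Z_n$, and makes it independent of $x_i$. Therefore $\mathbb E\,w_n^\top Vw_n\le n\,\mathbb EZ_{n-1}$.

We use the matrix Chernoff bound (Tropp 2012). Suppose independent positive semidefinite $r\times r$ matrices have norm at most $1/t$ and expectations summing to $I$. Then their sum dominates $I/2$ with probability at least $1-re^{-t/8}$.

Put $W=\ell V+tBI$. Apply the bound to the matrices $W^{-1/2}\phi(x_i)\phi(x_i)^\top W^{-1/2}$ for $i\le\ell$, together with the deterministic matrix $tBW^{-1}$ cut into small equal pieces. With probability at least $1-re^{-t/8}$,

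$$\tfrac{\ell}{2}V\preceq\sum_{i\le\ell}\phi(x_i)\phi(x_i)^\top+tBI\preceq(1+ts)A_\ell .$$

Integrating over $t>0$ gives $\ell\,\mathbb EZ_\ell\le2+16s\log(er)$. Since $n\le2(n-1)$,

$$\mathbb E\,dd'\le1+\sqrt{4+32s\log(er)}\le3+6\sqrt{s\log(er)}.$$

**Part (b).** Use the construction from the proof of Thm 4, with

$$q=\frac rn,\qquad p=\frac1{2N},\qquad\eta^2=\frac1{8\sqrt r},\qquad\sigma^2=\frac2s\le\frac1{64r}.$$

The condition $p<(1-p)q/r$ holds. Assume $r\ge16$ and let $j=\lceil\sqrt r\rceil$. We show that $f$ rises by a constant between $r-j$ and $r+j$.

With $r-j$ regular points, let $\xi$ be the squared distance from $\theta$ to their span. Then $\xi\sim\mathrm{Beta}(j/2,(r-j)/2)$ and $v_{r-j}\ge\eta^2\xi/\sigma^2$. Hence

$$f(r-j)\le\frac{\sigma^2}{\eta^2}\,\mathbb E\,\xi^{-1}=\frac{\sigma^2}{\eta^2}\cdot\frac{r-2}{j-2}\le\frac14 .$$

With $r+j$ regular points, let $G=\sum_i\theta_i\theta_i^\top$. Multiply its summands by independent $\chi^2_r$ variables. The result is a standard Wishart matrix $G'$, with $\mathbb E[G'\mid\theta_1,\ldots,\theta_{r+j}]=rG$ and $\mathbb E\,G'^{-1}=I/(j-1)$. Convexity of the matrix inverse gives $\mathbb E\,G^{-1}\preceq rI/(j-1)$. Hence

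$$f(r+j)\ge1-\frac{\eta^2r}{j-1}-\sigma^2\log(1+\sigma^{-2})\ge1-\frac14-\frac18=\frac58 .$$

Next we bound $\Gamma_b(q)$ for $|b-r|\le j$. Below, $c_1,\ldots,c_4$ are positive absolute constants. For $n\le\ell\le n+n/\sqrt r$, the law $\mathrm{Bin}(\ell,q)$ has mean in $[r,r+\sqrt r]$ and variance in $[r/2,2r]$. The local limit theorem for binomials has error $O(1/\text{variance})$, uniformly in the parameters. So for $r\ge r_0$,

$$b\Pr[\mathrm{Bin}(\ell,q)=b]\ge c_1\sqrt r .$$

By the Berry–Esseen theorem, $\Pr[\mathrm{Bin}(\ell,q)\ge b]\ge\Pr[\mathrm{Bin}(n,q)\ge r+j]\ge c_2$ for all $\ell\ge n$. Thus (2) gives $\Gamma_b(q)\ge c_3(m+\min\{n,m\sqrt r\})$.

All terms of $\mathcal S$ are non-negative and $f(r+j)-f(r-j)\ge3/8$, so

$$\mathcal S\ge c_4\big(m+\min\{n,m\sqrt r\}\big).$$

Since $(1-p)^{N-1}\ge1/2$, the first claim follows from (10).

If $m\ge n/\sqrt r$, then $\mathcal S\ge c_4N$, and (9) gives $\mathbb E[2\sigma^2\Delta_{n,m}\mid\mathcal E]\ge c_4$. On $\mathcal E$ we have $2\sigma^2\Delta_{n,m}\le1$, and $\Pr[\mathcal E]\ge1/4$. Hence $2\sigma^2\Delta_{n,m}\ge c_4/2$ with probability at least $c_4/8$. Because $1/(2\sigma^2)=2N\varepsilon$, this event is $\Delta_{n,m}\ge c_4\,\varepsilon N$. $\square$
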